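\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{On global convergence from every initialisation\\ without linearly independent data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a class of deep normalised residual networks on which gradient descent and SGD, with a single constant learning rate, reach the global infimum of the loss from every initialisation. The inputs need only be distinct, their number $N$ may far exceed their dimension $d$, and the optimum may lie at infinity, as it does for the cross-entropy cost. The layers on both sides of a single wide layer are trained with no restriction on their movement. Width nearly linear in $Nd$ suffices for all separated datasets at once, and we prove that order $Nd$ is necessary. At polynomial width, the trained branch of the wide layer may be arbitrarily large relative to its skip connection. MacDonald, Valmadre, Saratchandran and Lucey stated a guarantee from every initialisation for linearly independent data. We show that their statement fails for a network with three parameters. Our theorem repairs it, removes the independence hypothesis and supplies rates.
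\end{abstract}

\section{Introduction}

Most convergence proofs for deep networks begin at a carefully chosen or random point of parameter space, and show that training keeps the good conditioning found there. MacDonald, Valmadre, Saratchandran and Lucey \cite{mvsl} proposed that the architecture should provide this conditioning everywhere, with normalisation controlling curvature and skip connections controlling regularity. Their main theorem asserts that, for a normalised residual network and linearly independent data, some learning rate takes gradient descent to a global minimum from any initialisation.

That result leaves three difficulties.
\begin{enumerate}
\item \emph{The data must be linearly independent.} There can be no more samples than input dimensions, which rules out MNIST and CIFAR.
\item \emph{Normalising every layer creates traps at infinity.} As a result, the theorem is false as stated (Proposition \ref{prop:counter}).
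\item \emph{The conclusion is qualitative and concerns full batches.} There is no rate for optima at infinity, and SGD is left as an open problem.
\end{enumerate}
We address these as follows.
\begin{enumerate}
\item We add one layer with a widening skip connection, and prove that the tangent kernel is then uniformly positive definite over \emph{all parameters and all separated datasets} (Theorems \ref{thm:wide} and \ref{thm:reg}). The layers below the wide layer may move the data far from their initial positions. The width we need is optimal up to logarithms (Proposition \ref{prop:lower}).
\item We leave one matrix unnormalised and include its norm in the normalisation of the others. The outputs become unbounded while the curvature remains globally bounded (Proposition \ref{prop:smooth}).
\item We deduce convergence of gradient descent and SGD from every initialisation, with explicit rates for the square and cross-entropy costs (Theorem \ref{thm:main}). A version for gradient descent holds with ordinary weight normalisation.
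\end{enumerate}

\section{Background}

\subsection{Smoothness and regularity}

Vectors carry the Euclidean norm. Parameters and network outputs are treated as vectors, and derivatives carry operator norms. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix.

Given data $(x_i,y_i)_{i=1}^N$, let $F(\theta)=(F_i(\theta))_{i=1}^N$ list the outputs of a network with parameters $\theta$. A cost $c\geq0$, convex in its first argument, defines
\[
\gamma(Z)=\frac1N\sum_{i=1}^Nc(z_i,y_i),\qquad \ell=\gamma\circ F,\qquad \ell^*=\inf\gamma .
\]
No model can have loss below $\ell^*$. The square cost is $\frac12\|z-y\|^2$, and the cross-entropy cost is $\log\sum_ke^{z_k}-z_y$ for a class label $y$. Both have $\ell^*=0$.

If $\nabla\ell$ is $\beta_\ell$-Lipschitz, a gradient step of size $\eta\leq1/\beta_\ell$ lowers the loss by at least $\frac\eta2\|\nabla\ell\|^2$. If the tangent kernel satisfies $DF\,DF^T\succeq\sigma^2\mathrm{Id}$, then $\|\nabla\ell\|\geq\sigma\|\nabla\gamma(F)\|$. For the square cost this is a Polyak--\L{}ojasiewicz inequality, and linear convergence follows \cite{pl}.

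\subsection{Normalised residual networks}

The networks of \cite{mvsl} start with a linear layer whose entries are $w/\sqrt{\epsilon+w^2}$. Residual blocks $z\mapsto Iz+g(z)$ of non-increasing dimension follow. The singular values of each $I$ equal one. Each branch $g$ is built from normalised matrices of norm uniformly below one and elementwise nonlinearities of slope at most one. The convergence claim for these networks is \cite[Theorem 5.1]{mvsl}.

\begin{proposition}\label{prop:counter}
There is such a network, with three parameters, one nonzero input and the logistic cost, for which the following holds. For every learning rate and every initialisation in a certain open orthant, the loss of gradient descent stays bounded away from $\inf_\theta\ell(\theta)$.
\end{proposition}

The argument in \cite{mvsl} bounds the smallest singular value of $DF$ below by a multiple of $t^{-3/4}$ at step $t$, and uses the divergence of $\sum t^{-3/4}$. However, the decrease of the loss is governed by the \emph{square} of that singular value, and $\sum t^{-3/2}$ converges. Proposition \ref{prop:counter} shows that the class of networks itself has to change.

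\section{Related works}

Tangent kernel analyses \cite{du,zhu,oymak,nguyen,bombari} allow more samples than dimensions, but require a random or specially designed initialisation. Chatterjee \cite{chatterjee} allows arbitrary widths, for linearly independent data and a particular family of initialisations. For costs with exponential tails, \cite{lyu,chatterji,cai} follow trajectories to infinity once the loss is small; \cite{chatterji} also reaches that regime from a wide random initialisation.

Several works go beyond neighbourhoods of initialisation for general data. Kawaguchi and Sun \cite{kawaguchi} perturb the weights and then switch to a second training phase that preserves rank. Wang \cite{wang} proves convergence to a region of small gradient from almost every initialisation, with a regularity constant that depends on the iterate. The decay constant for gradient flow in \cite{jakhmola} depends on the trajectory and on a finite time horizon. Tsipory et al.\ \cite{tsipory} drive deep networks to a small positive loss by Langevin dynamics from a Gaussian initialisation. We know of no earlier guarantee of global optimality, from every initialisation and on arbitrary distinct inputs, for plain gradient descent on a deep nonlinear network.

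The use of contractive branches to control backpropagation comes from \cite{mvsl}, and their forward injectivity from \cite{behrmann}. A wide layer followed by narrowing layers appears in \cite{hein,nguyen}. A contractive residual network followed by fixed Fourier features is used for uncertainty estimation in \cite{sngp}. Injectivity of \emph{untrained} random layers, uniformly over finite configurations, is studied in \cite{amir,gribonval}. Our bounds must also survive an adversarial change of every neuron.

Our proofs borrow several techniques. Hermite expansions and Hadamard powers are used for kernels at initialisation in \cite{oymak,nguyen,panigrahi}. The sampling argument combines Maurey's empirical method, as used in \cite{rv,haviv}, with small-ball estimates \cite{km}. Giving each input its own high-threshold neuron recalls sparse distributed memory \cite{kanerva}. For SGD we verify the strong growth condition of \cite{schmidt}. Bounding cross-entropy curvature by the loss follows \cite{lyu,chatterji}. The width lower bound is an elementary instance of the topological obstructions to $k$-regular maps \cite{blz}.

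\section{Formal framework}

The trainable parameters are $\theta=(w,V)$, where $V$ is one unnormalised matrix. The remaining weights are split into groups $w_1,\dots,w_Q$. These are rows for weight normalisation \cite{weightnorm} and single entries for entry normalisation. The network uses them through
\begin{equation}\label{eq:norm}
u_j=\frac{w_j}{\sqrt{\epsilon+\chi\|V\|_F^2+\|w_j\|^2}},\qquad \epsilon>0,\quad\chi\in\{0,1\}.
\end{equation}
We call the normalisation \emph{ordinary} if $\chi=0$ and \emph{shared} if $\chi=1$. In both cases $u$ lies in a product $U$ of closed unit balls.

A \emph{block} is a map $z\mapsto I_lz+g_l(u,z)$, where $I_l$ is fixed and has all singular values equal to one. The branch $g_l$ is a composite of one or more linear maps and any number of elementwise nonlinearities. Each linear map is a fixed multiple $P(u)$ of a normalised matrix, with $\sup_U\|P(u)\|_2<1$, and may be followed by a normalised bias. Each nonlinearity is $C^2$, with first derivative bounded by one and bounded second derivative. Consequently
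\[
\kappa_l:=\sup_{u\in U,\,z}\|\partial_zg_l(u,z)\|_2<1 .
\]
Apart from the condition on second derivatives and the freedom to increase dimension, these are the blocks of \cite{mvsl}.

\begin{definition}\label{def:net}
A \textbf{spindle network} is the composite of the following maps.
\begin{enumerate}
\item An \emph{encoder} $\R^{d_0}\to\R^d$, made of any number of blocks of non-decreasing dimension.
\item The normalisation $z\mapsto\hat z=(z,R)/\sqrt{\|z\|^2+R^2}$. Here $R\geq1$ is a fixed bound on the encoder's output for $u\in U$ and inputs in the unit ball.
\item A \emph{wide layer}
\begin{equation}\label{eq:wide}
\hat z\longmapsto m^{-1/2}\phi\big(\omega\,[(S+\kappa W)\hat z-b1_m]\big)\in\R^m .
\end{equation}
The skip connection $S\in\R^{m\times(d+1)}$ has independent standard Gaussian entries and is drawn once. The matrix $W$ is trained, and its rows are among the $u_j$. The activation $\phi$ is smooth, and the gain $\omega$, branch scale $\kappa$ and threshold $b$ are fixed.
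\item Multiplication by $V$.
\item A \emph{decoder}, made of any number of blocks of non-increasing dimension.
\end{enumerate}
The encoder and the decoder may be empty.
\end{definition}

Write $G(u,V)$ for the outputs on the data, so that $F(\theta)=G(u(\theta),V)$, and put $\rho=(\epsilon+\|V\|_F^2)^{1/2}$. All proofs are given in Appendix \ref{app:proofs}.

\subsection{Smoothness}

\begin{proposition}\label{prop:smooth}
Every spindle network has a constant $M\geq1$ such that the following hold for all parameters and all $N$ inputs in the unit ball.
\begin{enumerate}
\item $\|G\|\leq M\rho$, $\|\partial_uG\|\leq M\rho$ and $\|\partial_VG\|\leq M$.
\item With ordinary normalisation, $\|DF\|\leq M\rho$ and $\|D^2F\|\leq M\rho^2$.
\item With shared normalisation, $\|DF\|\leq M$ and $\|D^2F\|\leq M$. If the decoder is empty, then also $\|D^2F\|\leq M/\rho$.
\end{enumerate}
\end{proposition}

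The output's sensitivity to $u$ grows like $\rho$. Shared normalisation slows $u$ by the same factor.

\subsection{Regularity}

Fix $N\geq2$ and $\delta\in(0,1]$. A \emph{$\delta$-dataset} has $N$ inputs in the unit ball at mutual distance at least $\delta$, and arbitrary labels. After rescaling, any distinct inputs have this form for some $\delta$. Set
\[
\Delta=\frac{\delta}{4R}\prod_{l\text{ in the encoder}}(1-\kappa_l)\leq\frac14 .
\]
We call unit vectors \emph{$\Delta$-separated} if each pair satisfies $1-\ip{x}{x'}^2\geq\Delta^2$. We will see that every $\delta$-dataset reaches the wide layer $2\Delta$-separated. We have no other control over where the encoder puts the data, so we ask for the following property.

\begin{definition}
The wide layer is \textbf{$\sigma_*$-regular} if $\|S\|_2\leq3\sqrt m$ and the following holds. For every $W$ with rows of norm at most one, and every $N$ unit vectors that are $2\Delta$-separated, the matrix $\Phi\in\R^{m\times N}$ of outputs of \eqref{eq:wide} satisfies $\|\Phi r\|\geq\sigma_*\|r\|$ for all $r\in\R^N$.
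\end{definition}

Call $\phi$ \emph{admissible} if $\phi=\sin$, or if $\phi$ is not affine and, for some $A\geq1$,
\[
\|\phi^{(k)}\|_\infty\leq A^kk!\quad(k\geq1),\qquad \|\phi^{(k)}\|_{L^2(\R)}\leq A^kk!\quad(k\geq2).
\]
Call an admissible $\phi$ \emph{one-sided} if $|\phi(t)|\leq e^{t/2}$ for $t\leq0$ and $\phi(t)\geq\frac12$ for $t\geq1$. Sigmoid, softplus, SiLU and GELU are one-sided, while tanh and erf are admissible (Appendix \ref{app:examples}).

\begin{theorem}\label{thm:wide}
Let $\zeta\in(0,1)$ and $m\geq3$. In either regime below, the wide layer is $\sigma_*$-regular with probability at least $1-\zeta$.

\smallskip\noindent\textbf{(A) Nearly linear width.} Let $\phi$ be admissible, and let $a,C_0,C>0$ be suitable constants depending only on $\phi$. Take
\[
n_0=\lceil2\Delta^{-2}\log2N\rceil,\qquad\omega=\sqrt{C_0n_0},\qquad\kappa=a/\omega,\qquad b=0 .
\]
Put $\nu=1$ if $\phi=\sin$ and $\nu=1/\omega$ otherwise. Suppose that
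\[
m\geq C\nu^{-3}N\big(d\log(N/\Delta)+\log(1/\zeta)\big)\log^3m .
\]
Then $\sigma_*=\sqrt{\nu/C}$.

\smallskip\noindent\textbf{(B) Arbitrary branch scale.} Let $\phi$ be one-sided and let $\kappa>0$ be arbitrary. Take
\[
\omega=2\log4N,\qquad b=\frac{2\sqrt{2\log2N}}{\Delta}+\frac{4\kappa+10}{\Delta^2}.
\]
Suppose that $m\geq Ce^{2b^2}\big(Nd\log(m/\Delta)+\log(1/\zeta)\big)$ for a suitable absolute constant $C$. Then $\sigma_*=1/(4\sqrt m)$.
\end{theorem}

In regime (A), every neuron may shift its preactivations by a constant $a$ that does not depend on $N$, $d$, $m$ or $\delta$. The usual perturbation bound multiplies such a shift by the operator norm of the data matrix, which is at least $\sqrt{N/(d+1)}$. We avoid this loss through a dimension-free Bernstein inequality (Lemma \ref{lem:bernstein}).

In regime (B), one has $e^{2b^2}=O_{\kappa,\Delta}(N^{32/\Delta^2})$. The width is therefore polynomial in $N$ and $d$ for each fixed $\Delta$ and $\kappa$, however large $\kappa$ is.

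\begin{theorem}\label{thm:reg}
Suppose that the wide layer is $\sigma_*$-regular, and put
\[
\sigma_0=\sigma_*\prod_{l\text{ in the decoder}}(1-\kappa_l),\qquad
\sigma=\min\Big\{\frac{\sigma_0}2,\ M^{-1/2}\Big(\frac{\sigma_0}{2Q}\Big)^{3/2}\Big\}.
\]
With either normalisation, $DF(\theta)DF(\theta)^T\succeq\sigma^2\mathrm{Id}$ for every $\theta$ and every $\delta$-dataset.
\end{theorem}

\section{Main theorem}

By SGD we mean $\theta_{t+1}=\theta_t-\eta g_t$, where $g_t$ is the mean gradient over a fresh, uniformly random batch of fixed size. Batch size $N$ gives gradient descent. Write $\ell_t=\ell(\theta_t)$.

\begin{theorem}\label{thm:main}
Take a spindle network of any depth, with wide layer as in either regime of Theorem \ref{thm:wide}. With probability at least $1-\zeta$ over $S$, the following hold simultaneously for all $\delta$-datasets.
\begin{enumerate}
\item Use shared normalisation. Let $c\geq0$ be convex with Lipschitz gradient. If the decoder is nonempty, assume also that this gradient is bounded. Then there is $\eta_0>0$ such that, for every $0<\eta\leq\eta_0$, every batch size and \textbf{every initialisation}, SGD satisfies $\ell_t\to\ell^*$ almost surely. Moreover,
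\begin{align}
\E\,\ell_t&\leq(1-\eta\sigma^2/N)^t\,\ell_0&&\text{for the square cost},\label{eq:sq}\\
\ell_t&\leq\frac{2N^2(1+\ell_0)^2}{\eta\sigma^2t}&&\text{for cross-entropy with full batches}.\label{eq:ce}
\end{align}
\item Use ordinary normalisation, any decoder, and the square or cross-entropy cost. For each $R_0$ there is $\eta_0>0$ such that gradient descent with $0<\eta\leq\eta_0$ satisfies \eqref{eq:sq} or \eqref{eq:ce}, respectively, from every initialisation with $\|V\|_F\leq R_0$. The initial value of $w$ is unrestricted.
\end{enumerate}
Fix the number of layers, the nonlinearities, $\epsilon$ and the $\kappa_l$. Then $1/\sigma$ and $1/\eta_0$ are polynomially bounded in $N$, the widths, $\omega$, $\kappa$, $b$, the constants of the cost (including the size of the labels) and, in part 2, $R_0$.
\end{theorem}

\begin{proof}[Idea of proof]
The encoder keeps distinct inputs apart. The wide layer turns any separated configuration into linearly independent features. The decoder passes error signals back to $V$ with bounded attenuation. All three statements hold at every parameter, so nothing needs to be known about the trajectory of $w$.

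With shared normalisation the loss is globally smooth, which makes $\|\nabla\gamma\|$ square summable along the trajectory. The outputs then travel a distance $O(\sqrt t)$, while $\|\nabla\gamma\|=o(1/\sqrt t)$ along a subsequence. Convexity of $\gamma$ gives optimality, whether or not the infimum is attained.

With ordinary normalisation the curvature can grow like $\|V\|_F^2$. For the square cost $V$ stays bounded. For cross-entropy it grows at most like $\log(1/\ell_t)$, and the curvature carries a compensating factor $\ell_t$.
\end{proof}

The probability over $S$ concerns only the construction of the architecture. The data, labels and initialisation may all be chosen by an adversary who knows $S$.

\section{Implications for architecture design}

From a random initialisation, a fixed dataset can be fitted with far fewer than $Nd_0$ neurons \cite{bombari}. A guarantee as uniform as Theorem \ref{thm:main} requires more.

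\begin{proposition}\label{prop:lower}
Suppose that the ball of radius $\frac12$ in $\R^{d_0}$ contains $\lceil N/2\rceil$ points at mutual distance at least $2\delta$. Consider any model
\[
x\longmapsto\Psi\big(u,V\Phi(u,x)\big),\qquad u=u(w,V),
\]
where $\Psi$, $\Phi$ and $u$ are continuously differentiable and $\Phi$ takes values in $\R^m$. If $m<d_0\lfloor N/2\rfloor$, then for every $w$ there is a $\delta$-dataset for which $(w,0)$ is a critical point of the square loss with positive loss.
\end{proposition}

The packing hypothesis holds if $\delta\leq1/N$, using collinear points, and if $N\leq(4\delta)^{-d_0}$, by comparing volumes. Thus, when $d=d_0$ and $\Delta$ is fixed, the width in regime (A) is optimal up to logarithms for every admissible activation. For $\phi=\sin$ this remains true when $1/\Delta$ is polynomial in $N$ and $d_0$.

If there is no encoder and the inputs are fixed before $S$ is drawn, the factor $d$ can be dropped. In that case one applies Lemma \ref{lem:sampling} directly to the normalised inputs.

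\section{Discussion}

Like the theorem of \cite{mvsl}, ours concerns an architecture designed to be well conditioned everywhere. It does not cover unmodified practical networks, and it says nothing about generalisation. Its learning rates come from worst-case bounds. The constants $\Delta$ and $\sigma_0$ can be exponentially small in the depth.

Two questions remain. In regime (A) the branch scale is of order $\Delta/\sqrt{\log N}$, while regime (B) pays for an arbitrary scale with a high threshold and a larger width. We do not know the best trade-off between scale and width. We also do not know whether the dependence on $R_0$ can be removed under ordinary normalisation.

\section{Conclusion}

Linear independence of the data is not needed for global convergence from every initialisation. One widening skip connection and one unnormalised matrix give such a guarantee for deep normalised residual networks on arbitrary distinct inputs. It covers optima at infinity and stochastic gradients, and holds at nearly optimal width.

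\begin{thebibliography}{99}\small
\bibitem{zhu} Z. Allen-Zhu, Y. Li and Z. Song. A convergence theory for deep learning via over-parameterization. \emph{ICML}, 2019.
\bibitem{amir} T. Amir, S. Gortler, I. Avni, R. Ravina and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. \emph{NeurIPS}, 2023.
\bibitem{behrmann} J. Behrmann, W. Grathwohl, R. Chen, D. Duvenaud and J.-H. Jacobsen. Invertible residual networks. \emph{ICML}, 2019.
\bibitem{blz} P. Blagojevi\'c, W. L\"uck and G. Ziegler. On highly regular embeddings. \emph{Trans. Amer. Math. Soc.}, 2016.
\bibitem{bombari} S. Bombari, M. H. Amani and M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. \emph{NeurIPS}, 2022.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{cai} Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey and P. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. \emph{ICML}, 2025.
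\bibitem{chatterjee} S. Chatterjee. Convergence of gradient descent for deep neural networks. arXiv:2203.16462.
\bibitem{chatterji} N. Chatterji, P. Long and P. Bartlett. When does gradient descent with logistic loss interpolate using deep networks with smoothed ReLU activations? \emph{COLT}, 2021.
\bibitem{du} S. Du, J. Lee, H. Li, L. Wang and X. Zhai. Gradient descent finds global minima of deep neural networks. \emph{ICML}, 2019.
\bibitem{gribonval} R. Gribonval, G. Blanchard, N. Keriven and Y. Traonmilin. Statistical learning guarantees for compressive clustering and compressive mixture modeling. arXiv:2004.08085.
\bibitem{haviv} I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. arXiv:1507.01768.
\bibitem{jakhmola} Y. Jakhmola. Gradient flow convergence guarantee for general neural network architectures. arXiv:2509.23887.
\bibitem{kanerva} P. Kanerva. \emph{Sparse Distributed Memory}. MIT Press, 1988.
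\bibitem{pl} H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition. \emph{ECML PKDD}, 2016.
\bibitem{kawaguchi} K. Kawaguchi and Q. Sun. A recipe for global convergence guarantee in deep neural networks. \emph{AAAI}, 2021.
\bibitem{km} V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{IMRN}, 2015.
\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{sngp} J. Z. Liu, Z. Lin, S. Padhy, D. Tran, T. Bedrax-Weiss and B. Lakshminarayanan. Simple and principled uncertainty estimation with deterministic deep learning via distance awareness. \emph{NeurIPS}, 2020.
\bibitem{lyu} K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
\bibitem{mvsl} L. E. MacDonald, J. Valmadre, H. Saratchandran and S. Lucey. On skip connections and normalisation layers in deep optimisation. \emph{NeurIPS}, 2023. arXiv:2210.05371.
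\bibitem{hein} Q. Nguyen and M. Hein. The loss surface of deep and wide neural networks. \emph{ICML}, 2017.
\bibitem{nguyen} Q. Nguyen and M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. \emph{NeurIPS}, 2020.
\bibitem{oymak} S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. \emph{IEEE J. Sel. Areas Inf. Theory}, 2020.
\bibitem{panigrahi} A. Panigrahi, A. Shetty and N. Goyal. Effect of activation functions on the training of overparametrized neural nets. \emph{ICLR}, 2020.
\bibitem{rv} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 2008.
\bibitem{weightnorm} T. Salimans and D. Kingma. Weight normalization: a simple reparameterization to accelerate training of deep neural networks. \emph{NeurIPS}, 2016.
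\bibitem{schmidt} M. Schmidt and N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. arXiv:1308.6370.
\bibitem{tsipory} M. Tsipory, O. Gaash, I. Harel, N. Srebro and D. Soudry. Global convergence in deep networks via the second law of thermodynamics. \emph{NeurIPS}, 2026. arXiv:2610.24775.
\bibitem{vershynin} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
\bibitem{wang} Y. Wang. Convergence of gradient descent for general neural network architectures beyond the NTK regime. arXiv:2606.23364.
\end{thebibliography}

\appendix

\section{Examples of activations}\label{app:examples}

Let $\phi$ be tanh, erf, sigmoid, softplus, SiLU or GELU. Then $\phi$ is holomorphic near the strip $|\operatorname{Im}z|\leq1$. On that strip, $\phi'$ is bounded and $|\phi''(z)|\leq Ce^{-|\operatorname{Re}z|/2}$. Cauchy's estimate on unit discs gives $|\phi^{(k)}(t)|\leq C(k-1)!$ for $k\geq1$, and $|\phi^{(k)}(t)|\leq C(k-2)!\,e^{-|t|/2}$ for $k\geq2$. Hence $\phi$ is admissible. The last four functions satisfy the two one-sided inequalities directly.

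\section{Proofs}\label{app:proofs}

\subsection{The counterexample}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let all dimensions equal one. Take the input $x=1$, the cost $c(z)=\log(1+e^{-z})$ and the nonlinearity $\phi(t)=\log(1+e^t)-\log2$, so that $0<\phi'<1$ and $\phi(0)=0$. Put $u_j=w_j/\sqrt{\epsilon+w_j^2}$. The first layer, followed by one block with weights $u_1/2$ and $u_2/2$, gives
\[
F=u_0+\tfrac12u_2\,\phi(\tfrac12u_1u_0).
\]
On the orthant $O=\{w_0>0,\ w_1<0,\ w_2<0\}$, with $\phi$ and $\phi'$ evaluated at $u_1u_0/2<0$, we have
\[
\partial_{u_0}F=1+\tfrac14u_1u_2\phi'>0,\qquad
\partial_{u_1}F=\tfrac14u_0u_2\phi'<0,\qquad
\partial_{u_2}F=\tfrac12\phi<0 .
\]
Since $c'<0$ and $du_j/dw_j>0$, a gradient step of any size increases $w_0$ and decreases $w_1$ and $w_2$. So $O$ is invariant. On $O$ we have $F<1+\frac12|\phi(-\frac12)|<1.11$. As all $w_j\to+\infty$, however, $F\to1+\frac12\phi(\frac12)>1.14$. Every iterate therefore satisfies $\ell_t>c(1.11)>c(1.14)>\inf\ell$.
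\end{proof}

\subsection{Smoothness}

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
In this proof $C$ depends on the network and on $N$. Consider a $C^2$ curve $(u(t),V(t))$ that, at some time and for some $v>0$, satisfies
\begin{equation}\label{eq:speed}
u\in U,\quad\|u'\|\leq v/\rho,\quad\|u''\|\leq v^2/\rho^2,\quad\|V'\|_F\leq v,\quad V''=0 .
\end{equation}
Let $\Phi(u,x)$ be the output of the wide layer on the network input $x$. This map and its first two derivatives are bounded for $u\in U$ and $\|x\|\leq1$. Along the curve, therefore, $\|\Phi'\|\leq Cv/\rho$ and $\|\Phi''\|\leq Cv^2/\rho^2$. The vector $z=V\Phi$ thus has $\|z''\|\leq Cv^2/\rho$. As $\rho\geq\sqrt\epsilon$, it also satisfies
\begin{equation}\label{eq:tame}
\|z\|\leq C\rho,\qquad\|z'\|\leq Cv,\qquad\|z''\|\leq Cv^2 .
\end{equation}

Each operation of the decoder preserves \eqref{eq:tame}, with a larger $C$. For a matrix $P(u)$, use $(Pz)'=P'z+Pz'$ and $(Pz)''=P''z+2P'z'+Pz''$. For a nonlinearity $\varphi$, use its linear growth and the entrywise identities $\varphi(z)'=\varphi'(z)z'$ and $\varphi(z)''=\varphi''(z)(z')^2+\varphi'(z)z''$. Sums, fixed linear maps and normalised biases are immediate. So $G$ satisfies \eqref{eq:tame}.

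Part 1 follows by moving only $u$ along a unit-speed line, with $v=\rho$, or only $V$, with $v=1$.

The map $y\mapsto y/\|y\|$ has first and second derivatives bounded by $1/\|y\|$ and $6/\|y\|^2$. Each $u_j$ is a component of this map at $y=(w_j,\chi V,\sqrt\epsilon)$. A unit-speed line in $\theta$ therefore satisfies \eqref{eq:speed} with $v=3\rho\sqrt{Q/\epsilon}$ if $\chi=0$, and with $v=3\sqrt Q$ if $\chi=1$. This proves parts 2 and 3. For an empty decoder we use the bound $\|z''\|\leq Cv^2/\rho$.

Finally, suppose that $\|S\|_2\leq3\sqrt m$. The chain rule bounds $\Phi$ and its derivatives layer by layer, as it did in the decoder, and each layer involves a bounded number of sums and products. So $M$ has the polynomial dependence stated in Theorem \ref{thm:main}.
\end{proof}

\subsection{The wide layer}

We use the following standard facts \cite{lt,blm,vershynin}. The $\varepsilon_i$ are independent random signs.
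\begin{itemize}
\item A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Also $\E\|S\|_2\leq\sqrt m+\sqrt{d+1}$. So for $m\geq d+1$, the bound $\|S\|_2\leq3\sqrt m$ fails with probability at most $e^{-m/2}$.
\item If changing one of $k$ independent variables changes a function by at most $L$, then the function exceeds its mean by $t$ with probability at most $e^{-2t^2/(kL^2)}$.
\item Symmetrisation: $\E\sup_f|\sum_i(f(X_i)-\E f(X_i))|\leq2\E\sup_f|\sum_i\varepsilon_if(X_i)|$ for independent $X_i$.
\item Contraction: $\E\sup_{t\in T}|\sum_i\varepsilon_i\varphi_i(t_i)|\leq2L\,\E\sup_{t\in T}|\sum_i\varepsilon_it_i|$ if $T$ is bounded and each $\varphi_i$ is $L$-Lipschitz with $\varphi_i(0)=0$.
\item For $0<e_0\leq1$, the unit sphere of $\R^{d+1}$ has an $e_0$-net with at most $(3/e_0)^{d+1}$ points.
\end{itemize}
For unit vectors, $\sqrt{1-\ip{x}{x'}^2}=\|xx^T-x'x'^T\|_2\leq\|x-x'\|$. Hence moving $2\Delta$-separated vectors by at most $\Delta/2$ on the sphere leaves them $\Delta$-separated.

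We treat regime (A) first. Constants $c,C>0$ now depend only on $\phi$, and we take $A=1$ for $\phi=\sin$. Put $\psi(t)=\phi(\omega t)$. We study functions on $\R^{d+1}$ of the form
\begin{equation}\label{eq:h}
h(s)=\sum_{i=1}^Nr_i\psi(\ip{s}{x_i}),\qquad\|r\|=1,\quad x_1,\dots,x_N\text{ $\Delta$-separated unit vectors}.
\end{equation}
For any continuous $f$, define
\[
q_f(s)=\inf_{\|p\|\leq\kappa}|f(s+p)| .
\]
Thus $q_h(s)$ is the least possible contribution of a neuron whose skip connection is $s$. Let $\PP$ and $\E$ refer to a standard Gaussian $s$. Let $\PP_m$ and $\E_m$ refer to the uniform distribution on the rows $s_1,\dots,s_m$ of $S$.

\begin{lemma}\label{lem:bernstein}
The constants $C_0\geq1$ and $0<a\leq1/(3A)$ can be chosen so that $\E q_h^2\geq c\nu$ for every $h$ of the form \eqref{eq:h}.
\end{lemma}

\begin{proof}
Let $\psi_n$ be the coefficients of $\psi$ in the orthonormal Hermite basis, and write $(n)_k=n(n-1)\cdots(n-k+1)$. For a standard normal $g$,
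\[
\alpha_k:=\E\,\psi^{(k)}(g)^2=\sum_n(n)_k\psi_n^2 .
\]
For all $\omega\geq1$ we have
\begin{equation}\label{eq:alpha}
\alpha_k\leq\nu(A\omega)^{2k}k!^2\quad(k\geq2),\qquad\alpha_3\geq c\nu\omega^6 .
\end{equation}
For $\phi=\sin$ this follows from $|\phi^{(k)}|\leq1$ and $\E\cos^2(\omega g)\geq\frac12$. Otherwise it follows from
\[
\alpha_k=\frac{\omega^{2k-1}}{\sqrt{2\pi}}\int\phi^{(k)}(t)^2e^{-t^2/(2\omega^2)}\,dt .
\]
Here $\phi'''\not\equiv0$, because $\phi''$ is a nonzero element of $L^2(\R)$.

\emph{Step 1: the mass at high degrees.} We have $\sum_{n<n_0}(n)_3\psi_n^2\leq n_0\alpha_2\leq4A^4\nu\omega^6/C_0$. Fix $C_0$ so large that this is at most $\alpha_3/2$. Since $n_0\geq6$, we have $(n)_3^2\leq20(n)_6$ for $n\geq n_0$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tail}
\sum_{n\geq n_0}\psi_n^2\geq\frac{(\alpha_3/2)^2}{20\alpha_6}\geq c\nu .
\end{equation}
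Also $\sum_{n\geq n_0}n\psi_n^2\leq\alpha_2/(n_0-1)\leq C\nu\omega^2$. Together with \eqref{eq:alpha}, this yields
\begin{equation}\label{eq:tailk}
\sum_{n\geq n_0}(n)_k\psi_n^2\leq C\nu(A\omega)^{2k}k!^2\qquad(k\geq1).
\end{equation}

\emph{Step 2: a Bernstein inequality.} Put
\[
\Gamma_n=\sum_{i,j}r_ir_j\ip{x_i}{x_j}^n=\Big\|\sum_ir_ix_i^{\otimes n}\Big\|^2\geq0 .
\]
For $n\geq n_0$ and $i\neq j$ we have $|\ip{x_i}{x_j}|^n\leq e^{-n\Delta^2/2}\leq1/(2N)$. Hence $\frac12\leq\Gamma_n\leq\frac32$ for these $n$.

Now $D^kh(s)=\sum_ir_i\psi^{(k)}(\ip{s}{x_i})x_i^{\otimes k}$. Hermite orthogonality gives
\[
\E\,\psi^{(k)}(\ip{s}{x_i})\,\psi^{(k)}(\ip{s}{x_j})=\sum_{n\geq k}(n)_k\psi_n^2\ip{x_i}{x_j}^{n-k}.
\]
In the Hilbert--Schmidt norm, therefore,
\[
\E\|D^kh\|_{HS}^2=\sum_n(n)_k\psi_n^2\Gamma_n\qquad(k\geq0).
\]
For $k=0$, \eqref{eq:tail} gives $\E h^2\geq c\nu$. For $k\geq1$, the terms with $n<n_0$ sum to at most $n_0^k\E h^2\leq\omega^{2k}\E h^2$. The remaining terms are bounded by \eqref{eq:tailk}, in which $\nu\leq C\E h^2$. So there is $A_1\geq A$, depending only on $\phi$, such that
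\begin{equation}\label{eq:bernstein}
\big(\E\|D^kh\|_{HS}^2\big)^{1/2}\leq(A_1\omega)^kk!\,(\E h^2)^{1/2}\qquad(k\geq1).
\end{equation}

\emph{Step 3: oscillation.} Take $a=1/(3A_1)$. Since $A\omega\kappa=Aa<1$, the Taylor series of $h$ at $s$ converges to $h(s+p)$ for $\|p\|\leq\kappa$. Hence
\[
|h(s)|\leq q_h(s)+\sum_{k\geq1}\frac{\kappa^k}{k!}\|D^kh(s)\|_{HS}.
\]
By \eqref{eq:bernstein}, the sum has $L^2(\PP)$ norm at most $\sum_{k\geq1}3^{-k}(\E h^2)^{1/2}=\frac12(\E h^2)^{1/2}$. It follows that $\E q_h^2\geq\frac14\E h^2\geq c\nu$.
\end{proof}

\begin{lemma}\label{lem:sampling}
Let $\Net$ be a finite set of unit vectors and put $\Lambda=\log(4|\Net|/\zeta)$. Suppose that $m\geq3$ and $m\geq C\nu^{-3}N\Lambda\log^3m$. With probability at least $1-\zeta/2$, every $h$ of the form \eqref{eq:h} with $x_1,\dots,x_N\in\Net$ satisfies $\E_mq_h^2\geq c\nu$.
\end{lemma}

\begin{proof}
\emph{Step 1: truncation.} Put $t_m=\sqrt{2\log m}$. If $\phi=\sin$, let $\bar\psi=\psi$. Otherwise let $\bar\psi$ be $\psi$ with its argument clipped to $[-t_m-1,t_m+1]$. Then $\bar\psi$ is $A\omega$-Lipschitz, and it is bounded by some $B\geq1$ with $B^2\leq C\nu^{-2}\log m$. Define $\bar h$ by using $\bar\psi$ in \eqref{eq:h}. Since $\kappa\leq1$,
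\[
|q_h(s)-q_{\bar h}(s)|\leq A\nu^{-1}\sum_i|r_i|\,\big(|\ip{s}{x_i}|-t_m\big)_+ .
\]
For a unit vector $x$, the Gaussian tail bound gives $\E(|\ip sx|-t_m)_+^2\leq4/m$. The Euclidean norm of $\big((|\ip{s_j}x|-t_m)_+\big)_{j\leq m}$ is thus a $1$-Lipschitz function of $S$ with mean at most $2$. With probability at least $1-\zeta/4$, it is at most $2+\sqrt{2\Lambda}$ for all $x\in\Net$. On this event, $\sum_i|r_i|\leq\sqrt N$ gives
\begin{equation}\label{eq:trunc}
\E(q_h-q_{\bar h})^2+\E_m(q_h-q_{\bar h})^2\leq C\nu^{-2}N\Lambda/m .
\end{equation}

\emph{Step 2: finite classes.} Consider the levels $\tau=2^{-l}\sqrt NB$, for $0\leq l\leq\lceil\log_4m\rceil$. Set
\[
k=k_\tau=\lceil16NB^2(6+t_m)^2/\tau^2\rceil .
\]
Then $k\geq\log m$ and $\tau^2k\leq CNB^2\log m$. Let $\mathcal H_\tau$ consist of the functions
\[
f(s)=\frac{\sqrt N}{k}\sum_{i=1}^k\xi_i\bar\psi(\ip{s}{z_i}),\qquad\xi_i\in\{-1,0,1\},\quad z_i\in\Net .
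\]
There are at most $e^{k\Lambda}$ of them.

For a fixed Borel set $E$, the variable $e^{-m\PP_m(E)}$ has expectation $(1-(1-e^{-1})\PP(E))^m\leq e^{-m\PP(E)/2}$. By Markov's inequality, $\PP_m(E)\geq\frac12\PP(E)-3k\Lambda/m$ except with probability $e^{-3k\Lambda}$. There are at most $m$ levels, and $e^{-2k\Lambda}\leq e^{-\Lambda}/m$. So with probability at least $1-\zeta/4$,
\begin{equation}\label{eq:finite}
\PP_m(q_f\geq\tfrac34\tau)\geq\tfrac12\PP(q_f\geq\tfrac34\tau)-3k_\tau\Lambda/m
\quad\text{for all $\tau$ and all $f\in\mathcal H_\tau$}.
\end{equation}
From now on, fix $S$ for which \eqref{eq:trunc} and \eqref{eq:finite} hold.

\emph{Step 3: random approximation.} Fix $h$ and $\tau$. Draw $k$ independent pairs $(\xi_i,z_i)$. Each equals $(\operatorname{sign}r_j,x_j)$ with probability $|r_j|/\sqrt N$, and equals $(0,x_1)$ with the remaining probability. The resulting $f\in\mathcal H_\tau$ has mean $\bar h$.

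For fixed $s$, let $Y=N^{-1/2}\sup_{\|p\|\leq\kappa}|f(s+p)-\bar h(s+p)|$. Symmetrise, separate the value at $p=0$, and apply contraction to the maps
\[
t\longmapsto\xi_i\big[\bar\psi(\ip s{z_i}+t)-\bar\psi(\ip s{z_i})\big].
\]
Since $A\omega\kappa\leq1\leq B$, this gives
\[
\E_fY\leq\frac{2B}{\sqrt k}+\frac{4A\omega\kappa}{k}\,\E\Big\|\sum_i\varepsilon_iz_i\Big\|\leq\frac{6B}{\sqrt k}.
\]
Changing one pair changes $Y$ by at most $2B/k$. So with probability at least $1-1/m$ over $f$, we have $Y\leq B(6+t_m)/\sqrt k$, and hence $|q_f(s)-q_{\bar h}(s)|\leq\tau/4$. For every $s$, therefore,
\[
1\{q_{\bar h}(s)\geq\tau\}-\tfrac1m\leq\Pr\nolimits_f\big(q_f(s)\geq\tfrac34\tau\big)\leq1\{q_{\bar h}(s)\geq\tfrac12\tau\}+\tfrac1m .
\]
Averaging \eqref{eq:finite} over $f$ now gives
\begin{equation}\label{eq:level}
\PP_m(q_{\bar h}\geq\tfrac12\tau)\geq\tfrac12\PP(q_{\bar h}\geq\tau)-5k_\tau\Lambda/m .
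\end{equation}

\emph{Step 4: summing over levels.} Every $q\in[0,\sqrt NB]$ satisfies
\[
\sum_\tau\tau^21\{q\geq\tau\}\geq\tfrac14\big(q^2-NB^2/m\big),\qquad
\sum_\tau\tau^21\{q\geq\tfrac12\tau\}\leq\tfrac{16}3q^2 .
\]
The function $q_{\bar h}$ takes values in this interval. Multiplying \eqref{eq:level} by $\tau^2$ and summing over the $O(\log m)$ levels, we obtain
\[
\E_mq_{\bar h}^2\geq\tfrac3{128}\E q_{\bar h}^2-C\nu^{-2}N\Lambda\log^3m/m .
\]
If the constant in the hypothesis on $m$ is large, this error and the error in \eqref{eq:trunc} are arbitrarily small multiples of $\nu$. The claim follows from Lemma \ref{lem:bernstein} and the triangle inequalities in $L^2(\PP)$ and $L^2(\PP_m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wide}]
In both regimes, $\|S\|_2\leq3\sqrt m$ except with probability $\zeta/2$. We use this bound when passing from a net to the whole sphere.

\emph{Regime (A).} Let $\Net$ be an $e_0$-net of the sphere, with $e_0=c_1\sqrt\nu/(\omega\sqrt N)$ for a small constant $c_1\leq\frac12$. Since $\omega\geq1/\Delta$, we have $e_0\leq\Delta/2$. Also $\log|\Net|\leq Cd\log(N/\Delta)$, so Lemma \ref{lem:sampling} applies.

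Given $2\Delta$-separated vectors, move them to nearest net points, and let $\tilde\Phi$ be the resulting feature matrix. For a unit vector $r$, let $h$ be the corresponding function \eqref{eq:h}. Writing $W_j$ for the rows of $W$, we have
\[
\|\tilde\Phi r\|^2=\frac1m\sum_jh(s_j+\kappa W_j)^2\geq\E_mq_h^2\geq c\nu .
\]
Since $\|W\|_2\leq\sqrt m$, the map \eqref{eq:wide} is $4A\omega$-Lipschitz. So $\|\Phi-\tilde\Phi\|_F\leq4Ac_1\sqrt\nu$, which is at most $\frac12\sqrt{c\nu}$ for small $c_1$.

\emph{Regime (B).} Let $\Net$ be an $e_0$-net with $e_0=\Delta/(3\sqrt m)$. Fix $\Delta$-separated $x_1,\dots,x_N\in\Net$ and an index $i$. Say that $s$ \emph{selects} $i$ if
\[
\ip s{x_i}\geq b+\kappa+2\qquad\text{and}\qquad\ip s{x_j}\leq b-\kappa-2\quad(j\neq i).
\]
Write a standard Gaussian vector as $s=\alpha x_i+g$, where $g\perp x_i$ is independent of $\alpha$. Put $\vartheta_j=(1-\ip{x_i}{x_j}^2)^{1/2}\geq\Delta$ for $j\neq i$, and $t=\sqrt{2\log2N}$.

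The variable $\ip g{x_j}$ has variance $\vartheta_j^2$. So with probability at least $\frac12$, we have $\ip g{x_j}\leq t\vartheta_j$ for all $j\neq i$. Suppose also that $\alpha\in[b+\kappa+2,b+\kappa+3]$. Since $\ip{x_i}{x_j}\leq1-\vartheta_j^2/2$, the choice of $b$ gives
\[
\ip s{x_j}\leq b+\kappa+3-\tfrac12b\vartheta_j^2+t\vartheta_j\leq b-\kappa-2 .
\]
As $b\geq\kappa+3$, the probability that $s$ selects $i$ is thus at least $e^{-2b^2}/6$. The probability that some tuple has an index selected by no row of $S$ is at most
\[
N|\Net|^N\exp(-me^{-2b^2}/6)\leq\zeta/2 .
\]

Now take any $2\Delta$-separated vectors and any $W$. Pass to nearest net points and choose a selecting row for each index. These $N$ rows are distinct. Returning to the original vectors changes each inner product by at most $1$, and the trained branch changes it by at most $\kappa$. The corresponding $N\times N$ submatrix of $\sqrt m\,\Phi$ therefore has diagonal entries at least $\frac12$, and other entries of modulus at most $e^{-\omega/2}=1/(4N)$. Its smallest singular value is at least $\frac14$.
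\end{proof}

\subsection{Regularity of the whole network}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
In the encoder, $I_l$ is an isometric embedding and $g_l$ is $\kappa_l$-Lipschitz. Each block therefore multiplies distances by at least $1-\kappa_l$. So the encoded inputs lie in the ball of radius $R$, at mutual distance at least $4R\Delta$. Any two of them satisfy
\[
1-\ip{\hat z}{\hat z'}^2=\frac{\|z\|^2\|z'\|^2-\ip z{z'}^2+R^2\|z-z'\|^2}{(\|z\|^2+R^2)(\|z'\|^2+R^2)}\geq\frac{\|z-z'\|^2}{4R^2}\geq4\Delta^2 .
\]
Thus the feature matrix $\Phi$ has smallest singular value at least $\sigma_*$ at every parameter.

Let $E=(E_1,\dots,E_N)$ be a unit vector in output space, and set $f=\ip EG$. In the decoder, $I_l^T$ is an isometric embedding. The decoder Jacobian $J_i$ at sample $i$ therefore satisfies $\|J_i^TE_i\|\geq\prod_l(1-\kappa_l)\|E_i\|$. Since $\nabla_Vf=(J_1^TE_1,\dots,J_N^TE_N)\Phi^T$, we get
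\[
\|\nabla_Vf\|_F\geq\sigma_0 .
\]
This proves the theorem for ordinary normalisation.

For shared normalisation, put $\rho_j=(\rho^2+\|w_j\|^2)^{1/2}$ and $f_j=\nabla_{u_j}f$. The components of $y=DF^TE$ are
\[
y_j=\rho_j^{-1}(\mathrm{Id}-u_ju_j^T)f_j,\qquad y_V=\nabla_Vf-\sum_j\rho_j^{-2}\ip{u_j}{f_j}V .
\]
Let $t_j=\rho/\rho_j$ and $e_j=|\ip{u_j}{f_j}|/\rho$. Proposition \ref{prop:smooth} gives $e_j\leq M$. Since $1-\|u_j\|^2=t_j^2$, we have $e_jt_j^3=|\ip{u_j}{y_j}|\leq\|y\|$. Using $\|V\|_F\leq\rho$ and $e_jt_j^2=e_j^{1/3}(e_jt_j^3)^{2/3}$, we find
\[
\sigma_0\leq\|y\|+\sum_je_jt_j^2\leq\|y\|+QM^{1/3}\|y\|^{2/3}.
\]
One of the last two terms is at least $\sigma_0/2$, so $\|y\|\geq\sigma$.
\end{proof}

\subsection{Convergence}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event of Theorem \ref{thm:wide}, and put $a_t=\|\nabla\gamma(F(\theta_t))\|$. Theorem \ref{thm:reg} gives $\|\nabla\ell(\theta_t)\|\geq\sigma a_t$.

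We first record some facts about the two named costs. For the square cost, $\|\nabla\gamma\|=\mu(\gamma)$ with $\mu(x)=\sqrt{2x/N}$. For cross-entropy, let $p$ be the softmax vector. Then $1-p_y=1-e^{-c}\in[c/(1+c),c]$, and
\[
1-p_y\leq\|\nabla c\|\leq2(1-p_y),\qquad\|D^2c\|\leq\operatorname{tr}D^2c\leq1-p_y^2\leq2c .
\]
Considering the sample of largest cost for the lower bound, we obtain
\begin{equation}\label{eq:cefacts}
\mu(\gamma)\leq\|\nabla\gamma\|\leq2\gamma,\qquad\|D^2\gamma\|\leq2\gamma,\qquad\text{with }\mu(x)=\frac{x}{N(1+x)} .
\end{equation}

\emph{Part 1.} Let $\beta$ be a Lipschitz constant of $\nabla\gamma$. Along a unit-speed line, the derivative of $\ell$ is locally Lipschitz, and almost everywhere
\[
|\ell''|\leq\beta M^2+\|\nabla\gamma(F)\|\,\|D^2F\| .
\]
If $\nabla c$ is bounded, Proposition \ref{prop:smooth} bounds this by a constant $\beta_\ell\geq1$. If the decoder is empty, the same conclusion follows from $\|\nabla\gamma(F)\|\leq\|\nabla\gamma(0)\|+\beta M\rho$, $\|D^2F\|\leq M/\rho$ and $\rho\geq\sqrt\epsilon$.

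The batch gradient is unbiased. Every sample's cost gradient has norm at most $Na_t$, so
\[
\|g_t\|\leq MNa_t\leq(MN/\sigma)\|\nabla\ell(\theta_t)\| .
\]
For $\eta\leq\eta_0:=\sigma^2/(\beta_\ell M^2N^2)$, Taylor's formula gives
\begin{equation}\label{eq:descent}
\E[\ell_{t+1}\mid\theta_0,\dots,\theta_t]\leq\ell_t-\tfrac\eta2\|\nabla\ell(\theta_t)\|^2\leq\ell_t-\tfrac\eta2\sigma^2a_t^2 .
\end{equation}
Thus $\ell_t$ is a nonnegative supermartingale and $\E\sum_ta_t^2<\infty$. Almost surely, $\ell_t$ converges and $H^2:=\sum_ta_t^2$ is finite. In particular, $\liminf_t\sqrt t\,a_t=0$.

Each step moves $F$ by at most $\eta M^2Na_t$. For every $Z$, convexity and the Cauchy--Schwarz inequality give
\[
\ell_t-\gamma(Z)\leq a_t\|F(\theta_t)-Z\|\leq a_t\big(\|F(\theta_0)-Z\|+\eta M^2NH\sqrt t\big).
\]
The right side tends to zero along a subsequence. Hence $\lim_t\ell_t\leq\gamma(Z)$ for all $Z$, and so $\ell_t\to\ell^*$.

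For the square cost, \eqref{eq:descent} and $a_t^2=2\ell_t/N$ give \eqref{eq:sq}. For cross-entropy with full batches, \eqref{eq:cefacts} and \eqref{eq:descent} give $\ell_{t+1}\leq\ell_t-\alpha\ell_t^2$, with $\alpha=\eta\sigma^2/(2N^2(1+\ell_0)^2)$. Therefore $1/\ell_{t+1}\geq1/\ell_t+\alpha$, which proves \eqref{eq:ce}.

\emph{Part 2.} By Proposition \ref{prop:smooth}, some $\bar\ell\geq1$ bounds the loss on $\{\|V\|_F\leq R_0\}$. It suffices to prove the deterministic form of \eqref{eq:descent}, since the rates then follow as above. We argue by induction. Suppose that it holds for all steps $s<t$. If $\ell_t=0$ the iteration is stationary, so assume that $\ell_t>0$.

For $s<t$, we use $\|\partial_VG\|\leq M$, the bound $a_s\geq\mu(\ell_s)$ and the monotonicity of $\mu$ to get
\[
\|V_{s+1}-V_s\|_F\leq\eta Ma_s\leq\frac{2M}{\sigma^2}\,\frac{\ell_s-\ell_{s+1}}{a_s}\leq\frac{2M}{\sigma^2}\int_{\ell_{s+1}}^{\ell_s}\frac{dx}{\mu(x)} .
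\]
Summing over $s$ gives
\[
\rho(\theta_t)\leq\sqrt\epsilon+R_0+\frac{2M}{\sigma^2}\int_{\ell_t}^{\bar\ell}\frac{dx}{\mu(x)} .
\]
For the square cost the integral is at most $\sqrt{2N\bar\ell}$, so $\rho(\theta_t)$ is bounded. For cross-entropy it is at most $N(\bar\ell+\log(\bar\ell/\ell_t))$. Since $x\log^2(\bar\ell/x)\leq\bar\ell$ on $(0,\bar\ell]$, the product $\rho(\theta_t)^2\ell_t$ is then bounded. Neither bound depends on $t$, on $\eta$ or on the particular initialisation.

Proposition \ref{prop:smooth} gives $\|D^2\ell\|\leq M^2\rho^2(\|D^2\gamma\|+\|\nabla\gamma\|)$. The bracket is at most $1+\sqrt{2\ell}$ for the square cost, and at most $4\ell$ for cross-entropy. So $\|D^2\ell\|\leq\beta_\ell$ on the set
\[
\{\theta:\ \rho(\theta)\leq2\rho(\theta_t),\ \ell(\theta)\leq\ell_t\},
\]
where $\beta_\ell$ is again independent of $t$, $\eta$ and the initialisation.

Take $\eta_0=\min\{1/\beta_\ell,\sqrt\epsilon/(2M\bar\ell)\}$. Since $a_t\leq2\bar\ell$, we have $\rho\leq2\rho(\theta_t)$ throughout the next step. Put $e(\tau)=\ell(\theta_t-\tau\nabla\ell(\theta_t))$. Let $\tau_*$ be the largest $\tau\leq\eta$ such that $e\leq\ell_t$ on $[0,\tau]$. It is positive, because $\nabla\ell(\theta_t)\neq0$. Taylor's formula gives
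\[
e(\tau_*)\leq\ell_t-\tfrac12\tau_*\|\nabla\ell(\theta_t)\|^2<\ell_t .
\]
Continuity forces $\tau_*=\eta$, which completes the induction.

The polynomial bounds follow from the bound on $M$ and the formulae for $\sigma$ and $\eta_0$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $k=\lfloor N/2\rfloor$, let $p_1,\dots,p_{\lceil N/2\rceil}$ be the given points, and write $\Phi(x)=\Phi(u,x)$ with $u=u(w,0)$. For $v=(v_1,\dots,v_k)$ in the unit sphere of $(\R^{d_0})^k$, define
\[
T(v)=\sum_{j=1}^k\|v_j\|\Big[\Phi\Big(p_j+\frac{\delta v_j}{2\|v_j\|}\Big)-\Phi\Big(p_j-\frac{\delta v_j}{2\|v_j\|}\Big)\Big],
\]
where terms with $v_j=0$ vanish. This is a continuous odd map from $S^{kd_0-1}$ to $\R^m$, and $m\leq kd_0-1$. By the Borsuk--Ulam theorem it has a zero $v$.

Take the $2k$ points in this formula as inputs, using any unit direction where $v_j=0$, and give them the coefficients $r_i=\pm\|v_j\|$. If $N$ is odd, add the input $p_{k+1}$ with coefficient zero. The inputs lie in the unit ball at mutual distance at least $\delta$. Moreover,
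\[
r\neq0,\qquad\sum_ir_i=0,\qquad\sum_ir_i\Phi(x_i)=0 .
\]
Fix a unit output vector $e$, and take the labels $y_i=\Psi(u,0)-r_ie$. At $V=0$ the loss is $\|r\|^2/(2N)>0$. Its partial gradients in $u$ and $V$ are
\[
\frac1N\Big(\sum_ir_i\Big)\partial_u\Psi(u,0)^Te=0,\qquad
\frac1N\,\partial_z\Psi(u,0)^Te\,\Big(\sum_ir_i\Phi(x_i)\Big)^T=0,
\]
where $z$ denotes the second argument of $\Psi$. By the chain rule, $(w,0)$ is a critical point.
\end{proof}

\end{document}
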